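# Outliers that are masked for all minimum weighted covariance determinant estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Masked outliers are often sought by computing robust distances with several weight functions and comparing them with each other and with the $\chi^2$ distribution. We study how much this check can miss when a fixed fraction $\varepsilon$ of a $p$-variate normal distribution is contaminated. Suppose that the minimum weighted covariance determinant functionals of all rank weight functions have a common solution, whose squared distances are within Kolmogorov distance $\delta$ of $\chi^2_p$. If $\delta=0$, the fitted variance in any direction exceeds the true one by a factor of at most $(1-\varepsilon)^{-2}$. If $p\to\infty$ and $\delta\to0$ more slowly than exponentially, the largest possible factor is
$$\exp\Big\{(2+o(1))\,\log\tfrac1{1-\varepsilon}\,\sqrt{p/\log(1/\delta)}\Big\}.$$
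This rate is attained by explicit distributions at which all these functionals give exactly the classical center and shape. We also prove masking results for samples of size between $p^{40}$ and $e^{o(p)}$, and for $t$-distributions in high dimensions.

**Keywords** Robust estimation · outlier detection · masking · high dimensions

## 1 Introduction

Outliers can inflate the sample covariance matrix so much that their own Mahalanobis distances look regular. The usual remedy is to base the distances on a high-breakdown estimator (Rousseeuw and van Zomeren 1990). Common choices are the minimum covariance determinant (MCD) and minimum volume ellipsoid (MVE) estimators of Rousseeuw (1985), and S-estimators (Davies 1987).

A robust estimator can also be attracted by outliers, so several diagnostics compare different fits. The distance-distance plot of Rousseeuw and Van Driessen (1999) compares the MCD with the classical estimator. Monitoring follows the distances while a tuning constant varies (Cerioli et al. 2018), and invariant coordinate selection compares two scatter matrices (Tyler et al. 2009). Roelant et al. (2009) introduced the minimum weighted covariance determinant (MWCD) estimator, which weights the squared distances according to their ranks. They proposed to expose intermediate outliers by comparing an increasing with a decreasing weight function. This raises a converse question. If all weight functions agree, and the distances follow the $\chi^2_p$ distribution, can the fit be trusted?

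It is well known that individual estimators deteriorate with the dimension. Rocke and Woodruff (1996) showed that shifted clusters are hard to see in the classical distances when $p$ is large. Rocke (1996) and Maronna and Yohai (2017) describe the loss of robustness of S-estimators. Adrover (1998) studied the maximum bias of M-estimators of scatter, and Becker and Gather (2001) the largest outlier that a given rule fails to identify. These results do not settle the question above, because two biased estimators may still reveal the contamination by disagreeing.

In this paper we consider the strongest form of the comparison, in which every rank weight function is tried and exact agreement is required. At the contaminated normal model, the answer depends on the accuracy $\delta$ with which the $\chi^2_p$ distribution is verified. The inflation of the fitted variances stays bounded as $p\to\infty$ if and only if $\delta$ is exponentially small in $p$. When $\delta$ tends to zero more slowly, we obtain the growth of its logarithm, including the constant. The main step is the construction of a contaminated normal distribution for which one wrong family of concentric ellipsoids has minimum volume at every coverage level.

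This limitation concerns diagnostics based on Mahalanobis distances. Estimators that use all one-dimensional projections can have a bias that does not grow with $p$ (Chen et al. 2018).

Section 2 defines agreement and the masking factor. Section 3 bounds this factor by means of two extreme quantiles of the distances. Section 4 gives the distributions that mislead all weight functions, and Section 5 combines both results. Section 6 treats finite samples and heavy tails, and Section 7 concludes. All proofs are in the Appendix.

## 2 Agreement of weight functions

Throughout, $p\ge2$. A *fit* is a pair $(m,C)$ with $m\in\mathbb R^p$ and $C$ symmetric positive definite. Put $d^2(x;m,C)=(x-m)^TC^{-1}(x-m)$. For a distribution $H$ let
$$G_H(s;m,C)=P_H\big(d^2(X;m,C)\le s\big),\qquad Q_H(u;m,C)=\inf\{s:G_H(s;m,C)\ge u\}.$$
We write $F_p$ and $q_p$ for the distribution and quantile functions of $\chi^2_p$, and $\lambda_1$ for the largest eigenvalue.

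A *weight function* is an integrable $h:(0,1)\to[0,\infty)$ with positive integral that vanishes on $(1-\alpha,1)$ for some $\alpha>0$. The MWCD functional minimizes
$$D_h(m,V)=\int_0^1h(u)\,Q_H(u;m,V)\,du\qquad\text{subject to }\det V=1 .$$
If $H$ has a density, this is the objective function of Roelant et al. (2009). The MCD corresponds to $h(u)=I(u\le1-\alpha)$.

**Definition 1** The fit $(m,C)$ is *unanimous* at $H$ if
$$G_H(s;m',C')\le G_H(s;m,C)\tag{1}$$
for all $s>0$ and all $(m',C')\ne(m,C)$ with $\det C'=\det C$. It is *strictly unanimous* if all these inequalities are strict.

**Proposition 1** *The fit $(m,C)$ is unanimous at $H$ if and only if $(m,(\det C)^{-1/p}C)$ is an MWCD solution for every weight function. If the fit is strictly unanimous and $H$ has a density, then this solution is unique for every weight function.*

By (1), a unanimous fit also minimizes every other scale of the distances that respects the stochastic order. This includes the scales that define the MVE and S-estimators. Stochastic ordering of residuals was used in regression by Yohai and Zamar (1993).

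Now suppose that
$$H=(1-\varepsilon)N_p(\mu,\Sigma)+\varepsilon K,\tag{2}$$
where $0<\varepsilon<1$ and the distribution $K$ is arbitrary. The *masking factor* of a fit is
$$\lambda_1(\Sigma^{-1}C)=\sup_{x\neq0}\frac{x^TCx}{x^T\Sigma x}=\sup_{x\ne0}\frac{x^T\Sigma^{-1}x}{x^TC^{-1}x}.$$
It is the largest factor by which $C$ overstates a variance, and also the largest factor by which it understates the squared length of a deviation.

**Definition 2** A fit is *$\delta$-clean* at $H$ if it is unanimous and $\sup_s|G_H(s;m,C)-F_p(s)|\le\delta$. The *maximal masking factor* $M_p(\varepsilon,\delta)$ is the supremum of $\lambda_1(\Sigma^{-1}C)$ over all distributions (2) and all fits that are $\delta$-clean at them.

At a $\delta$-clean fit, no weight function finds a better solution, and the distances pass a goodness-of-fit check with tolerance $\delta$.

## 3 A bound on the masking factor

The next bound applies to any fit. Let $U$ be uniformly distributed on the unit sphere of $\mathbb R^p$ and put $\pi_p(\kappa)=P(pU_1^2\le\kappa)$.

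**Proposition 2** *Let $H$ satisfy (2), let $(m,C)$ be a fit, and put*
$$Q^*(u)=\inf\{Q_H(u;m',C'):\det C'=\det C\}.$$
*If $0<\kappa<p$ and $0<u<(1-\varepsilon)\pi_p(\kappa)$, then*
$$\lambda_1(\Sigma^{-1}C)\le\left(\frac{q_p\big(\frac u{1-\varepsilon}\big)}{Q^*(u)}\right)^{p}\left(\frac{Q_H(1-u;m,C)}{(1-\frac\kappa p)\,q_p\big(1-\frac u{(1-\varepsilon)\pi_p(\kappa)}\big)}\right)^{p-1},\tag{3}$$
*where the right side is infinite if $Q^*(u)=0$.*

The first factor comes from putting all weight on a low rank. It detects regular observations that fit into an unexpectedly small ellipsoid. The second factor comes from putting all weight on a high rank, and it limits the spread of the regular observations. We shall see that these two extremes already give the correct growth of $M_p(\varepsilon,\delta)$.

## 4 Perfect masking

From now on, $\ell=\log\{1/(1-\varepsilon)\}$.

**Theorem 1** *Fix $0<\varepsilon<1$. Let $\delta_p\to0$ and $\delta_p^{1/p}\to1$. For all large $p$ there is a distribution*
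$$H_p=(1-\varepsilon)N_p(0,\Sigma_p)+\varepsilon K_p,$$
*with a density and finite moments of all orders, that has the following properties.*

*(a) The fit $(0,I_p)$ is strictly unanimous at $H_p$.*

*(b) For every measurable $w\ge0$ with $E_{H_p}[w(\|X\|^2)(1+\|X\|^2)]<\infty$,*
$$E_{H_p}[w(\|X\|^2)X]=0,\qquad E_{H_p}[w(\|X\|^2)XX^T]=\tfrac1pE_{H_p}[w(\|X\|^2)\|X\|^2]\,I_p .$$

*(c) The total variation distance between the law of $\|X\|^2$ and $\chi^2_p$ is $o(\delta_p)$.*

*(d) The masking factor $M=\lambda_1(\Sigma_p^{-1})$ satisfies*
$$\log M=(2\ell+o(1))\sqrt{\frac p{\log(1/\delta_p)}},\qquad K_p\Big\{x:x^T\Sigma_p^{-1}x\ge\frac M{\log M}\Big\}\to1 .$$

By (a), every MWCD functional has center $0$ and shape $I_p$. By (b), so do the classical mean and covariance matrix, and reweighting by any function of the distances does not change this. Every distance-distance plot of two such functionals is therefore exactly a straight line. Invariant coordinate selection with any two of them has $p$ equal roots.

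By (c), every $\chi^2_p$ cutoff flags its nominal fraction of $H_p$, up to $o(\delta_p)$. Yet if $\log(1/\delta_p)=o(p/\log^2p)$, then by (d) nearly all outliers have a true distance that exceeds every fixed power of $p$.

In the coordinates of the common fit, the regular observations lie very close to a hyperplane. A small part of the contamination supplies the variance that is missing in the normal direction. The remainder is spherical, and it penalizes ellipsoids that flatten onto the hyperplane. These effects must balance exactly at every radius. We first obtain the balance for homogeneous densities, for which one radius suffices. We then mix truncated densities of different degrees of homogeneity to reproduce the $\chi^2_p$ distribution. For a single degree, such mixtures are the generalized unimodal distributions of Olshen and Savage (1970). Varying the degree with the radius yields the sharp constant.

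## 5 The maximal masking factor

**Theorem 2** *Fix $0<\varepsilon<1$ and let $\delta_p\in[0,1]$.*

*(a) For every $p\geq2$ we have $M_p(\varepsilon,0)=(1-\varepsilon)^{-2}$. If $\delta_p^{1/p}\to0$, then $M_p(\varepsilon,\delta_p)\to(1-\varepsilon)^{-2}$.*

*(b) We have $\limsup_pM_p(\varepsilon,\delta_p)<\infty$ if and only if $\limsup_p\delta_p^{1/p}<1$.*

*(c) If $\delta_p\to0$ and $\delta_p^{1/p}\to1$, then*
$$\log M_p(\varepsilon,\delta_p)=(2\ell+o(1))\sqrt{\frac p{\log(1/\delta_p)}} .$$

No diagnostic can exclude the factor in (a), since $N_p(0,I_p)$ is itself an $\varepsilon$-contamination of a normal distribution with one variance equal to $(1-\varepsilon)^2$. With infinite accuracy, the check thus bounds the masking factor as well as the knowledge that $H$ is exactly normal. Parts (b) and (c) show that a bound free of $p$ is lost as soon as the accuracy is not exponential.

The upper bounds do not need exact agreement. Their proof only uses that, for all $s$,
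$$G_H(s;m,C)\ge F_p(s)-\delta\quad\text{and}\quad G_H(s;m',C')\le F_p(s)+\delta\ \text{ whenever }\det C'=\det C.\tag{4}$$
In view of Theorem 1, Theorem 2 also remains true if total variation distance replaces Kolmogorov distance in Definition 2.

## 6 Extensions

### 6.1 Finite samples

For a sample $x_1,\dots,x_n$, the MWCD estimator minimizes
$$D_n(m,V)=\frac1n\sum_{i=1}^na_n(i)\,d^2_{(i)}(m,V)\qquad\text{subject to }\det V=1,$$
where the $d^2_{(i)}$ are the ordered squared distances. Fix $0<\alpha<1$ and $B>1/(1-\alpha)$. Let $\mathcal A_n$ be the set of all weights with average $1$ such that $0\le a_n(i)\le B$, and $a_n(i)=0$ for $i>(1-\alpha)n$. No monotonicity is required.

**Proposition 3** *Fix $0<\varepsilon<1$. Let $p\to\infty$, $n\ge p^{40}$ and $\log n=o(p)$. Let $x_1,\dots,x_n$ be a random sample from the distribution $H_p$ constructed for Theorem 1 with $\delta_p=1/n$. The sample can be coupled with independent $\chi^2_p$ variables $W_1,\dots,W_n$ so that, with probability tending to one,*
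$$\|\hat m\|\le p^{-2},\qquad\|\hat V^{-1}-I_p\|\le p^{-4},\qquad\max_i|d^2(x_i;\hat m,\hat V)-W_i|\le1/p$$
*for all weights in $\mathcal A_n$ and all corresponding MWCD solutions $(\hat m,\hat V)$.*

The matrix norm is the spectral norm, and we have not tried to optimize the exponent $40$. The masking factor in this result is $\exp\{(2\ell+o(1))\sqrt{p/\log n}\}$, which tends to infinity for all the sample sizes considered.

### 6.2 Heavy tails

At a multivariate $t$-distribution with $\nu$ degrees of freedom, the masking factor can be exponential in $p$.

**Proposition 4** *Fix $\nu>0$ and $\varepsilon,\delta\in(0,1)$. There is a $c>0$ such that for all large $p$ there is a distribution $H=(1-\varepsilon)t_\nu(0,\Sigma)+\varepsilon K$ with a density for which $\lambda_1(\Sigma^{-1})=e^{cp}$, the fit $(0,I_p)$ is strictly unanimous, and the law of $\|X\|^2$ is within total variation distance $\delta$ of its law under $t_\nu(0,I_p)$.*

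## 7 Conclusion

Disagreement between weight functions can reveal outliers, but in high dimensions their agreement gives little assurance. At the normal model with a fixed contamination fraction, agreement and a $\chi^2_p$ check keep the masking factor bounded precisely when the check is exponentially accurate. For vanishing tolerances that are not exponentially small, we obtained the sharp growth rate of the logarithm of this factor.

Our masking results are asymptotic in $p$ and concern exact minimizers. In our examples the shape is wrong but the center is correct. We have not determined the limit of $M_p(\varepsilon,e^{-cp})$ for fixed $c$, or the largest location error of a $\delta$-clean fit.

## Appendix

**Proof of Proposition 1** Rescaling $C$ and $C'$ by a common factor does not affect Definition 1, so let $\det C=1$. Inequality (1) for all $s$ is equivalent to $Q_H(u;m,C)\le Q_H(u;m',C')$ for all $u$. This implies $D_h(m,C)\le D_h(m',C')$.

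If the quantile inequality fails at some $u$, then by left continuity it fails on an interval to the left of $u$. Taking for $h$ the indicator of this interval gives $D_h(m',C')<D_h(m,C)$.

Finally, let $H$ have a density and let (1) be strict. At $s=Q_H(u;m',C')>0$ we have $G_H(s;m,C)>u$. By continuity, $Q_H(u;m,C)<s$ for every $u$. Hence $D_h(m,C)<D_h(m',C')$. ∎

**Proof of Proposition 2** By affine equivariance, take $(m,C)=(0,I_p)$ and $\Sigma=\mathrm{diag}(a_1,\dots,a_p)$, with $a_1$ the smallest entry. Define $\rho$ and $\rho'$ by $\rho^p=a_1\cdots a_p$ and $\rho'^{\,p-1}=a_2\cdots a_p$. The masking factor is $1/a_1=\rho'^{\,p-1}/\rho^p$.

The fit $(\mu,\Sigma/\rho)$ has determinant one. Under $N_p(\mu,\Sigma)$ its squared distances are distributed as $\rho\chi^2_p$. Therefore
$$Q^*(u)\le\rho\,q_p\big(u/(1-\varepsilon)\big).$$

Let $X\sim N_p(\mu,\Sigma)$. Among sets of given volume, a centered ball has the largest standard normal probability. Applied to the standardized last $p-1$ coordinates, this gives $P(\|X\|^2\le s)\le F_{p-1}(s/\rho')$. Moreover, $\chi^2_{p-1}$ is distributed as $(1-U_1^2)\chi^2_p$ with independent factors. For $s=Q_H(1-u;0,I_p)$ we obtain
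$$u\ge(1-\varepsilon)P(\|X\|^2>s)\ge(1-\varepsilon)\,\pi_p(\kappa)\Big\{1-F_p\Big(\frac s{\rho'(1-\kappa/p)}\Big)\Big\}.$$
Solving the two inequalities for $\rho$ and $\rho'$ gives (3). ∎

The proof of Theorem 1 needs two lemmas. Call a locally integrable function $f\ge0$ on $\mathbb R^p$ *round* if $\int_{\mathcal E}f\le\int_{\mathcal B}f$ whenever $\mathcal E$ is an ellipsoid and $\mathcal B$ is the ball of the same volume centered at $0$. Sums and mixtures of round functions are round. A non-increasing function of $\|x\|$ is round. If it is strictly decreasing, the inequality is strict for $\mathcal E\ne\mathcal B$.

**Lemma 1** *If $f$ is round and $k\ge0$ is bounded and non-increasing, then $f(x)k(\|x\|^2)$ is round.*

*Proof* For any centered ball $\mathcal B'$,
$$\int_{\mathcal E\cap\mathcal B'}f\le\min\Big\{\int_{\mathcal B}f,\int_{\mathcal B'}f\Big\}=\int_{\mathcal B\cap\mathcal B'}f .$$
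The function $k(\|x\|^2)$ is a mixture of indicators of centered balls, possibly of infinite radius. ∎

Write $x=(x_1,y)$ with $y\in\mathbb R^{p-1}$, and let $\omega$ be half the area of the unit sphere. For $0<\gamma<p/2$ and $b>0$ define
$$f_b(x)=b^{-1/2}\big(x_1^2/b+\|y\|^2\big)^{\gamma-p/2}.$$

**Lemma 2** *Let $0<\eta<1$ and $A=1+4/\eta$. There is a $\beta_0=\beta_0(\eta)>0$ with the following property. For $1\le\gamma\le\beta_0p$ and $0<a\le1/2$, put $\Lambda=(1+\eta)a^{-\gamma/p}$. There are $w_1\in[0,\eta/2]$ and $w_2\in[0,\Lambda]$, continuous in $\gamma$, such that*
$$f=f_a+w_1f_A+w_2f_1$$
*is round, $Ef(U)=\Lambda$ and $E[f(U)UU^T]=\Lambda I_p/p$. Moreover, $Ef_a(U)=1+O(\gamma/p)$ uniformly in $a$.*

*Proof* Put $\beta=\gamma/p$. We take $\beta_0$ small enough for all estimates below. This also forces $p\geq1/\beta_0$ to be large.

*Reduction to one parameter.* For $w_1,w_2\geq0$, the function $f$ is non-increasing in $\|y\|$ and in $|x_1|$. Given an ellipsoid, replace each section $x_1=\text{const}$ by the ball of equal volume centered at $y=0$. This gives an ellipsoid of revolution about the first axis. Translate it along that axis to the origin, which centers every chord parallel to the axis. Both operations preserve volume, and neither decreases the integral of $f$. Since $f$ is homogeneous, it suffices to compare the ellipsoids
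$$\mathcal E_r=\{rx_1^2+\|y\|^2\le r^{1/p}\},\qquad r>0,$$
which all have the volume of the unit ball $\mathcal E_1$.

Rescaling $x_1$ and using polar coordinates gives
$$\int_{\mathcal E_r}f_b=\frac\omega\gamma\,r^\beta\psi(br),\qquad\psi(r)=E\big[(1+(r-1)U_1^2)^{-\gamma}\big].$$
In particular, $Ef_b(U)=\psi(b)$. We must choose $w_1,w_2$ so that
$$J(r)=r^\beta\Psi(r),\qquad\Psi(r)=\psi(ar)+w_1\psi(Ar)+w_2\psi(r),$$
attains its maximum at $r=1$, with $J(1)=\Lambda$.

*Properties of $\psi$.* The function $\psi$ is decreasing, with $\psi(1)=1$ and $\psi'(1)=-\beta$. Since $U_1^2$ has a $\mathrm{Beta}(\frac12,\frac{p-1}2)$ distribution, for all $r\geq0$
$$0\le\psi''(r)\le\gamma(\gamma+1)\frac{\mathrm B(\frac52,\frac{p-1}2-\gamma-2)}{\mathrm B(\frac12,\frac{p-1}2)}\le C_0\beta^2,\tag{5}$$
with an absolute constant $C_0$. On $[0,A]$ we thus have $\psi=1+O(\beta)$ and $\psi'=-\beta+O(\beta^2)$. This proves the last assertion of the lemma.

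Since $f_1$ is round,
$$r^\beta\psi(r)\le1\qquad(r>0).\tag{6}$$
The density of $U_1$ is at most $\sqrt{p/(2\pi)}$. For $r\ge2$, Bernoulli's inequality therefore gives
$$\psi(r)\le E\big[(1+\gamma(r-1)U_1^2)^{-1}\big]\le2(\beta r)^{-1/2}.\tag{7}$$

*Choice of the coefficients.* Set
$$w_1=-\frac{\beta\psi(a)+a\psi'(a)}{\beta\psi(A)+A\psi'(A)}=\frac{1-a+O(\beta)}{A-1+O(\beta)},\qquad w_2=\Lambda-\psi(a)-w_1\psi(A).$$
For small $\beta$ these lie in the stated ranges. They give $\Psi(1)=\Lambda$ and $\Psi'(1)=-\beta\Lambda$, so $J'(1)=0$. By polar coordinates we also have
$$J(r)=r^\beta E\big[f(U)(1+(r-1)U_1^2)^{-\gamma}\big].$$
Hence $J'(1)=0$ means that $E[f(U)U_1^2]=\Lambda/p$. The symmetries of $f$ now give $E[f(U)UU^T]=\Lambda I_p/p$.

*The maximum is global.* By (5), there is a $C_1=C_1(\eta)\ge1$ such that
$$\Psi(r)/\Lambda\le1-\beta(r-1)+\tfrac12C_1\beta^2(r-1)^2.\tag{8}$$
Put $r_1=1/(C_1\beta)$, which is at least $2$ for small $\beta$. We distinguish three ranges.

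For $r\le r_1$, inequality (8) and $r-1-\log r\ge(r-1)^2/(2\max\{1,r\})$ give
$$\log\frac{J(r)}\Lambda\le-\frac{\beta(r-1)^2}2\Big(\frac1{\max\{1,r\}}-C_1\beta\Big)\le0 .$$

For $r_1\le r\le\beta^{-2}$, inequality (8) gives $\Psi(r)\le\Psi(r_1)\le\Lambda\{1-1/(4C_1)\}$. Also $r^\beta\le\beta^{-2\beta}$, which tends to $1$ as $\beta\to0$. Hence $J(r)\le\Lambda$.

For $r\ge\beta^{-2}$, apply (6) to the first term of $\Psi$ and (7) to the other two. For small $\beta$ this gives
$$J(r)\le a^{-\beta}+2(w_1+w_2)\beta^{1/2-2\beta}\le\Lambda\Big(\frac1{1+\eta}+4\beta^{1/2-2\beta}\Big)\le\Lambda .\qquad∎$$

Put $t(x)=\log(\|x\|^2/p)$. The *profile* of a function $f\geq0$ on $\mathbb R^p$ is the density of the image of $f(x)\,dx$ under $t$. The spherical function with profile $r$ is $\omega^{-1}\|x\|^{-p}r(t(x))$. It is non-increasing in $\|x\|$ if $e^{-pt/2}r(t)$ is non-increasing. The profile $g$ of $N_p(0,I_p)$ and its logarithmic derivative $\sigma$ are
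$$g(t)=g(0)\exp\{-\tfrac p2(e^t-1-t)\},\qquad\sigma(t)=\tfrac p2(1-e^t)\le-\tfrac{pt}2,\tag{9}$$
and $g(0)\le\sqrt p$ by Stirling's formula.

**Proof of Theorem 1** Fix $\eta>0$ so small that the equation $(1+\eta)^2e^{\ell'-\ell}=1-3\eta$ defines a positive number $\ell'$. Until the last paragraph, limits are taken as $p\to\infty$ with $\eta$ fixed, and inequalities are asserted for large $p$.

*Step 1: parameters.* With $L=\log(1/\delta_p)$, put
$$t_0=2(1+\eta)\sqrt{L/p},\quad t_1=(1+\eta)t_0,\quad\theta=\ell'/t_1,\quad a=e^{-4\theta},\quad c=2\theta/p .$$
Then $t_0\to0$, $pt_0^2\to\infty$, $a\to0$ and $c=o(t_0)$. Let $\Sigma_p=e^c\,\mathrm{diag}(a,1,\dots,1)$, so that
$$\log M=4\theta-c=\Big(\frac{2\ell'}{(1+\eta)^2}+o(1)\Big)\sqrt{p/L}.\tag{10}$$

Define $\tilde g(t)=(1+\eta)(1-\varepsilon)g(t-c)$ and $\tilde\sigma(t)=\sigma(t-c)$. For $v\ge-t_0$ let
$$\gamma(v)=\tfrac p4\big(t_1-\min\{v,t_0\}\big),\qquad\Lambda(v)=(1+\eta)a^{-\gamma(v)/p}.$$
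Both functions are non-increasing. The minimum of $\gamma$ is $\gamma_*=\eta pt_0/4$, and $\gamma_*/\sqrt p\to\infty$. Its maximum is $o(p)$. Lemma 2 therefore applies to every $\gamma(v)$.

Uniformly for $|t|\le t_0$, formula (9) gives
$$\log\frac{g(t-c)}{g(t)}=\frac{pc}2\big(t+O(t_0^2+c)\big)=\theta t+o(1).$$
Since $\Lambda(t)=(1+\eta)e^{\ell'-\theta t}$ on this interval, we have uniformly
$$\Lambda(t)\tilde g(t)=(1-3\eta+o(1))\,g(t)\qquad(|t|\le t_0).\tag{11}$$

*Step 2: a mixture of truncated exponentials.* Put $k(t)=p(t_1+t-2c)/4$. By (9), for $v\ge-t_0$ we have $\gamma(v)-\tilde\sigma(v)\ge k(v)\ge\gamma_*/2$. Define
$$\varrho(v)=\tilde g(v)\{\gamma(v)-\tilde\sigma(v)\}>0,\qquad S(t)=\int_t^\infty\varrho(v)e^{-\gamma(v)(v-t)}dv\quad(t\ge-t_0).$$
The derivative of $\tilde g(v)\exp(-\int_t^v\gamma)$ with respect to $v$ is $-\varrho(v)\exp(-\int_t^v\gamma)$. As $\gamma(v)(v-t)\le\int_t^v\gamma$, it follows that
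$$S(t)\ge\tilde g(t)\quad(t\ge-t_0),\qquad S(t)=\tilde g(t)\quad(t\ge t_0).\tag{12}$$

For an upper bound, let $|t|\le t_0$ and $v\ge t$. By (9) and $\gamma(v)\ge p(t_1-v)/4$,
$$\tilde g(v)e^{-\gamma(v)(v-t)}\le\tilde g(t)e^{-k(t)(v-t)}.$$
Also,
$$\gamma(v)-\tilde\sigma(v)\le\gamma(t)-\tilde\sigma(t)+p(e^{v-t}-1)=k(t)+O(pt_0^2)+p(e^{v-t}-1).$$
Integrating the product of these bounds gives, uniformly for $|t|\le t_0$,
$$S(t)\le\tilde g(t)\Big\{1+O(t_0)+\frac p{k(t)(k(t)-1)}\Big\}=(1+o(1))\,\tilde g(t).\tag{13}$$

*Step 3: a round function above the normal density.* Let $f^{(\gamma)}$ be the function of Lemma 2, and put
$$\Pi_{v,\gamma}(x)=\omega^{-1}(pe^v)^{-\gamma}f^{(\gamma)}(x)\,I(t(x)\le v).$$
This function is round by Lemma 1. Its profile is $(1+\eta)a^{-\gamma/p}e^{\gamma(t-v)}I(t\le v)$. Hence
$$\Pi=\tilde g(-t_0)\,\Pi_{-t_0,\gamma_*}+\int_{-t_0}^\infty\varrho(v)\,\Pi_{v,\gamma(v)}\,dv$$
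is also round.

Put $z=x_1^2/a+\|y\|^2$ and $t'=\log(z/p)$. Since $t'\ge t(x)$ and $f^{(\gamma)}\ge f_a$,
$$\Pi_{v,\gamma}(x)\ge\omega^{-1}a^{-1/2}z^{-p/2}\,e^{\gamma(t'-v)}I(t'\le v).$$
For $t'\le-t_0$ we have $\tilde g(t')\le\tilde g(-t_0)e^{\gamma_*(t'+t_0)}$, because $\tilde\sigma\ge\gamma_*$ on this half-line. For $t'>-t_0$ we use (12). In both cases,
$$\Pi(x)\ge\omega^{-1}a^{-1/2}z^{-p/2}\tilde g(t').\tag{14}$$
The right side is $(1+\eta)(1-\varepsilon)$ times the density of $N_p(0,\Sigma_p)$.

*Step 4: completing the profile.* For $t>-t_0$, the profile of $\Pi$ is
$$R(t)=\int_t^\infty\Lambda(v)\varrho(v)e^{-\gamma(v)(v-t)}dv\le\Lambda(t)S(t).$$
By (11) and (13), $R\le(1-2\eta)g$ on $(-t_0,t_0)$. On this interval define $r=(1-\eta)g-R$, so that $\eta g\le r\le g$. Since $R'\ge-\Lambda\varrho$,
$$r'\le|\sigma|g+\Lambda\varrho=O(pt_0)\,g\le\tfrac p2\,r .$$
Extend $r$ by $r(t)=0$ for $t\ge t_0$ and by $r(t)=g(-t_0)e^{p(t+t_0)/2}$ for $t\le-t_0$. Then $e^{-pt/2}r(t)$ is non-increasing on $\mathbb R$, so the spherical function $\Pi_0$ with profile $r$ is round.

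Let $\phi$ be the density of $N_p(0,I_p)$. We define $H_p$ by the density
$$Z^{-1}(\Pi+\Pi_0+\eta\phi),\qquad Z=\int(\Pi+\Pi_0+\eta\phi).$$
The profile $R+r+\eta g$ of the sum equals $g$ on $(-t_0,t_0)$.

For $\pm t\ge t_0$, each of $R(t)$, $r(t)$ and $g(t)$ is at most $2g(\pm t_0)e^{-\gamma_*(|t|-t_0)}$. For $r$ and $g$ this follows from their formulas. For $R$ and $t\le-t_0$, it follows from (11) and
$$R(t)\le\{\Lambda(t_0)\tilde g(-t_0)+R(-t_0+)\}\,e^{\gamma_*(t+t_0)}.$$
For $t\ge t_0$, it follows from (11), $R=\Lambda(t_0)\tilde g$ and $\tilde\sigma\le-\gamma_*$. Furthermore, by (9),
$$\frac{g(\pm t_0)}{\gamma_*}\le\frac{\sqrt p}{\gamma_*}\exp\{-(1+o(1))(1+\eta)^2L\}=o(\delta_p).$$
Thus $Z=1+o(\delta_p)$ and (c) holds. The formula for $R$ on $[t_0,\infty)$ shows that all moments are finite.

By (14) and $Z\le1+\eta$, we have $H_p\ge(1-\varepsilon)N_p(0,\Sigma_p)$. This defines $K_p$. Since $\eta/Z\ge1/p$,
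$$\text{the density of }H_p\text{ is the sum of }\phi/p\text{ and a round function.}\tag{15}$$
This proves (a). Every component of the density is even and has a second moment matrix proportional to $I_p$ on each centered sphere. This proves (b).

*Step 5: the position of the outliers.* Let $\mathcal D=\{x:px_1^2\le\eta\|x\|^2\}$. The terms $f_a$ contribute at most $(1+\eta)(1-\varepsilon)+o(1)$ to the total mass of $\Pi$. This follows from (13), the tail bounds of Step 4, and $Ef_a(U)=1+o(1)$.

On $\mathcal D$ we have $f_A\le(1-1/p)^{-p/2}f_1\le2f_1$, and so $w_1f_A+w_2f_1\le2\Lambda f_1$. Moreover, $P(U\in\mathcal D)\le\sqrt\eta$. Therefore all other terms of $\Pi+\Pi_0+\eta\phi$ put mass at most $2\sqrt\eta\,Z$ on $\mathcal D$. The $N_p(0,\Sigma_p)$ probability of $\mathcal D$ tends to one because $a\to0$. Hence
$$\varepsilon K_p(\mathcal D)\le\eta+2\sqrt\eta+o(1).$$
By (c), $K_p(\|x\|^2<p/2)\to0$. Outside these two sets,
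$$x^T\Sigma_p^{-1}x\ge Mx_1^2\ge\eta M/2\ge M/\log M .$$

Finally, $\ell'\to\ell$ as $\eta\to0$. Let $\eta=\eta_p$ tend to zero sufficiently slowly. Then (a), (b), (c) and (15) are preserved, while (10) and Step 5 give (d). ∎

**Proof of Theorem 2** Take $H=N_p(0,I_p)$ and $\Sigma=\mathrm{diag}((1-\varepsilon)^2,1,\dots,1)$. Comparing densities shows that $H\ge(1-\varepsilon)N_p(0,\Sigma)$, and $(0,I_p)$ is $0$-clean. Hence $M_p(\varepsilon,\delta)\ge(1-\varepsilon)^{-2}$ for every $\delta$. Also, $M_p$ is non-decreasing in $\delta$.

A $\delta$-clean fit satisfies (4), so for $u>\delta$
$$Q^*(u)\ge q_p(u-\delta),\qquad Q_H(1-u;m,C)\le q_p(1-u+\delta).$$
For $\delta=0$, insert these bounds in (3), let $u\to0$, and then let $\kappa\to0$. Since $q_p(u)\sim\text{const}\cdot u^{2/p}$ and $q_p(1-u)\sim2\log(1/u)$, we obtain $M_p(\varepsilon,0)\le(1-\varepsilon)^{-2}$.

Now let $0<\delta_p\to0$ and $L=\log(1/\delta_p)$. Fix $\eta,\kappa>0$ and put
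$$v=\delta_p/\eta,\qquad c_1=\frac{1+\eta}{1-\varepsilon},\qquad c_2=\frac{c_1}{\pi_p(\kappa)} .$$
Note that $\pi_p(\kappa)\to F_1(\kappa)>0$. With $u=v+\delta_p$, inequality (3) gives for large $p$
$$\log M_p(\varepsilon,\delta_p)\le p\log\frac{q_p(c_1v)}{q_p(v)}+p\log\frac{q_p(1-v)}{q_p(1-c_2v)}+\kappa+o(1).$$

Let $T$ have the density $g$ in (9). Since $\log g$ is concave, $P(T\le t)\le g(t)/\sigma(t)$ for $t<0$, and $P(T>t)\le g(t)/|\sigma(t)|$ for $t>0$. Thus the logarithms of these tail probabilities have derivatives of absolute value at least $|\sigma(t)|$. Put $s_-=q_p(c_1v)/p$ and $s_+=q_p(1-c_2v)/p$. For large $p$ we have $s_-<1<s_+$, and integrating the derivatives between the quantiles yields
$$\log M_p(\varepsilon,\delta_p)\le\frac{2\log c_1}{1-s_-}+\frac{2\log c_2}{s_+-1}+\kappa+o(1).\tag{16}$$

We use two standard estimates (Dembo and Zeitouni 1998, Theorems 2.2.3 and 3.7.1). First, $-p^{-1}\log P(\chi^2_p\le sp)\to(s-1-\log s)/2$ for fixed $0<s<1$, and the same holds for the upper tail when $s>1$. Second, if $x_p\to\infty$ and $x_p=o(\sqrt p)$, then
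$$-\log P\big(\pm(\chi^2_p-p)\ge x_p\sqrt{2p}\big)\sim x_p^2/2 .$$

For the limit in (a), we may assume $\delta_p>0$ by monotonicity. Then $L/p\to\infty$, so $s_-\to0$ and $s_+\to\infty$. The right side of (16) tends to $2\log c_1+\kappa$. Let $\eta,\kappa\to0$.

In (c) we have $L\to\infty$ and $L=o(p)$, so $1-s_-\sim s_+-1\sim2\sqrt{L/p}$. The right side of (16) is $(\log c_1+\log c_2+o(1))\sqrt{p/L}$. Letting $\eta\to0$ and $\kappa\to\infty$ gives the upper bound. The lower bound is Theorem 1.

For (b), suppose first that $\delta_p\le e^{-cp}$ eventually, for some $c>0$. By monotonicity we may assume equality. Then $s_-$ and $s_+$ stay away from $1$, so (16) is bounded. If instead $\delta_p^{1/p}\to1$ along a subsequence, apply (c) to $\min\{\delta_p,1/p\}$ along that subsequence. ∎

**Proof of Proposition 3** By Theorem 1(c), there is a coupling in which $\|x_i\|^2=W_i$ for all $i$ with probability $1-o(1)$. Since $\log n=o(p)$, also $\max_iW_i\le2p$ with probability $1-o(1)$. On these events, the first two asserted inequalities imply the third for large $p$. Call a fit $(m,V)$ with $\det V=1$ *distant* if it violates one of the first two. It suffices to show that all distant fits have a larger objective than $(0,I_p)$.

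*A population gap.* Put $u_0=1/(2B)$. We claim that, for large $p$, every distant fit satisfies
$$G_{H_p}(s;m,V)\le G_{H_p}(s;0,I_p)-p^{-16}\qquad\text{for }q_p(u_0)\le s\le q_p(1-\alpha/2).\tag{17}$$
Here $s=p+O(\sqrt p)$. Put $\xi=p^{-6}$ and $\mathcal E=\{x:d^2(x;m,V)\le s\}$. We first find a set of unit vectors $e$, of uniform probability at least $1/(8p^2)$, such that $\rho e\notin\mathcal E$ whenever $\rho>0$ and $s-2\xi\le\rho^2\le s-\xi$.

Suppose that $\Delta=V^{-1}-I_p$ has norm $\zeta>p^{-4}$, and let $Y=U^T\Delta U$. Then $|Y|\le\zeta$, and $EY\ge0$ because $\det V=1$. Also,
$$EY^2=\frac{2\,\mathrm{tr}\,\Delta^2+(\mathrm{tr}\,\Delta)^2}{p(p+2)}\ge\frac{\zeta^2}{p^2}.$$
It follows that $E\max\{Y,0\}\ge\zeta/(2p^2)$, and hence $P\{Y\ge\zeta/(4p^2)\}\ge1/(4p^2)$. By symmetry, at least half of these directions satisfy $e^TV^{-1}m\le0$. For them, $d^2(\rho e;m,V)\ge\rho^2(1+p^{-6}/4)>s$.

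Otherwise $\zeta\le p^{-4}$ and $\|m\|>p^{-2}$. The directions with $e^Tm\le-\|m\|/(2\sqrt p)$ have probability at least $1/4$. For them,
$$d^2(\rho e;m,V)\ge(1-p^{-4})(\rho^2+p^{-2}/2)>s .$$

Let $\mathcal B=\{\|x\|^2\le s\}$. It has the same volume as $\mathcal E$, so
$$\int_{\mathcal B}\phi-\int_{\mathcal E}\phi\ge\int_{\mathcal B\setminus\mathcal E}\phi(x)\big(1-e^{-(s-\|x\|^2)/2}\big)dx .$$
The $\chi^2_p$ density on $[s-2\xi,s-\xi]$ is at least a constant times $p^{-1/2}$. The right side is thus at least a constant times $p^{-5/2}\xi^2$, which exceeds $p^{-15}$ for large $p$. Together with (15), this proves (17).

*The sample objective.* Ellipsoids form a class of Vapnik–Chervonenkis dimension at most $(p+1)(p+2)/2$. The expected largest deviation of their empirical probabilities from their true probabilities is therefore $O(p/\sqrt n)$ (Vershynin 2018, Theorem 8.3.23). With probability $1-o(1)$, this deviation is at most $\tau=p^{-18}$.

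Put $q_p(u)=0$ for $u\le0$. On this event, for all $i\le(1-\alpha)n$ and all fits with $\det V=1$,
$$d^2_{(i)}(m,V)\ge q_p(i/n-2\tau),\qquad d^2_{(i)}(0,I_p)\le q_p(i/n+2\tau).$$
For a distant fit and $u_0\le i/n\le1-\alpha$, inequality (17) improves the first bound to $q_p(i/n+p^{-16}/2)$. The $\chi^2_p$ density is at most $1$, so for these indices
$$d^2_{(i)}(m,V)-d^2_{(i)}(0,I_p)\ge p^{-16}/3 .$$
These indices carry at least half of the total weight.

For $i<u_0n$, the intervals $(q_p(i/n-2\tau),q_p(i/n+2\tau))$ lie in $[0,2p]$ and cover each point at most $4\tau n+1$ times. Their total length is at most $10p\tau n$. Hence, for all weights in $\mathcal A_n$ and large $p$,
$$D_n(m,V)-D_n(0,I_p)\ge p^{-16}/6-10Bp^{-17}>0 .\qquad∎$$

**Proof of Proposition 4** Now let $g$ be the profile of $t_\nu(0,I_p)$. It is proportional to $e^{pt/2}(1+pe^t/\nu)^{-(p+\nu)/2}$, so $(\log g)'$ decreases from $p/2$ to $-\nu/2$. Since $g$ is a convolution with the density of $-\log(\chi^2_\nu/\nu)$, it is bounded by a constant $c_\nu$ that does not depend on $p$.

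Choose $\eta\in(0,\delta)$ with $1-\eta>(1+\eta)^2(1-\varepsilon)$, and put $\gamma=\max\{1,c_\nu/\eta\}$. Define $c>0$ by $(1+\eta)^2(1-\varepsilon)e^{c\gamma}=1-\eta$, and let $a=e^{-cp}$. For large $p$, Lemma 2 provides a round function $f$ with $\Lambda=(1+\eta)e^{c\gamma}$.

Let $t_*$ be the point where $(\log g)'=\gamma$. Put $g_*=g$ on $[t_*,\infty)$ and $g_*(t)=g(t_*)e^{\gamma(t-t_*)}$ for $t<t_*$. Then $g_*\ge g$ and $Z=\int g_*\le1+\eta$. The function $k(s)=s^{-\gamma}g_*(\log(s/p))$ is bounded and non-increasing.

By Lemma 1, $(\omega\Lambda Z)^{-1}f(x)k(\|x\|^2)$ is a round probability density, with profile $g_*/Z$. Let $H$ be its mixture with $t_\nu(0,I_p)$, with weights $1-\eta$ and $\eta$. The latter density is strictly decreasing in $\|x\|$, so $(0,I_p)$ is strictly unanimous. The profile of $H$ is at least $g/Z$, which bounds the total variation distance by $\eta$.

Finally, with $z=x_1^2/a+\|y\|^2\ge\|x\|^2$,
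$$\omega^{-1}f(x)k(\|x\|^2)\ge\omega^{-1}f_a(x)k(z)\ge\omega^{-1}a^{-1/2}z^{-p/2}g(\log(z/p)).$$
The right side is the density of $t_\nu(0,\Sigma)$ with $\Sigma=\mathrm{diag}(a,1,\dots,1)$. Since $(1-\eta)/(\Lambda Z)\ge1-\varepsilon$, we obtain $H\ge(1-\varepsilon)t_\nu(0,\Sigma)$. ∎

## References

Adrover JG (1998) Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. Ann Stat 26:2301–2320

Becker C, Gather U (2001) The largest nonidentifiable outlier: a comparison of multivariate simultaneous outlier identification rules. Comput Stat Data Anal 36:119–127

Cerioli A, Riani M, Atkinson AC, Corbellini A (2018) The power of monitoring: how to make the most of a contaminated multivariate sample. Stat Methods Appl 27:559–587

Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Stat 46:1932–1960

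Davies PL (1987) Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. Ann Stat 15:1269–1292

Dembo A, Zeitouni O (1998) Large deviations techniques and applications, 2nd edn. Springer, New York

Maronna RA, Yohai VJ (2017) Robust and efficient estimation of multivariate scatter and location. Comput Stat Data Anal 109:64–75

Olshen RA, Savage LJ (1970) A generalized unimodality. J Appl Probab 7:21–34

Rocke DM (1996) Robustness properties of S-estimators of multivariate location and shape in high dimension. Ann Stat 24:1327–1345

Rocke DM, Woodruff DL (1996) Identification of outliers in multivariate data. J Am Stat Assoc 91:1047–1061

Roelant E, Van Aelst S, Willems G (2009) The minimum weighted covariance determinant estimator. Metrika 70:177–204

Rousseeuw PJ (1985) Multivariate estimation with high breakdown point. In: Grossmann W, Pflug G, Vincze I, Wertz W (eds) Mathematical statistics and applications, vol B. Reidel, Dordrecht, pp 283–297

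Rousseeuw PJ, Van Driessen K (1999) A fast algorithm for the minimum covariance determinant estimator. Technometrics 41:212–223

Rousseeuw PJ, van Zomeren BC (1990) Unmasking multivariate outliers and leverage points. J Am Stat Assoc 85:633–639

Tyler DE, Critchley F, Dümbgen L, Oja H (2009) Invariant co-ordinate selection. J R Stat Soc B 71:549–592

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Yohai VJ, Zamar RH (1993) A minimax-bias property of the least α-quantile estimates. Ann Stat 21:1824–1842
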